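\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cL{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{How Close Mutually Repelling Brownian Particles\\ Come to a Multiple Collision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Summary.} For $N$ Brownian particles on the line with
electrostatic repulsion of any strength, we bound the probability that
$r\ge3$ of them come within $\varepsilon$ of a collision after a given
positive time. The bound holds for all initial conditions and has the optimal
powers of $\varepsilon$ and $N$. When the initial positions, divided by
$\sqrt N$, have a limiting distribution, the rescaled closest approach after
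that time has an explicit Weibull limit.}

\section{Introduction}

A Bessel process of dimension $d>2$ never reaches $0$, and we know by how much
it misses: started from $\rho>\varepsilon$, it visits $[0,\varepsilon]$ with
probability $(\varepsilon/\rho)^{d-2}$. We look for statements of this
precision about multiple collisions.

Let $\lambda>0$, let $B$ be an $N$-dimensional Brownian motion, and let
\begin{equation}\label{line}
dX^i_t=dB^i_t+\lambda\sum_{j\ne i}\frac{dt}{X^i_t-X^j_t},
\qquad X^1_t\le\dots\le X^N_t .
\end{equation}
By \cite{CL1} this system has a unique strong solution for every ordered
initial value, and each term of the drift is locally integrable in time. In
particular the particles are distinct at almost every time. Fix
$3\le r\le N$ and call \emph{block} a set $I$ of $r$ consecutive indices. With
$\bar x_I$ the mean of the $x_j$, $j\in I$, we put
\[
R^I(x)=\Big(\sum_{j\in I}(x_j-\bar x_I)^2\Big)^{1/2},\qquad
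R(x)=\min_I R^I(x),\qquad d=(r-1)(\lambda r+1)>2 .
\]
Thus $R^I(x)$ is the distance from $x$ to the set where the particles of $I$
coincide.

C\'epa and L\'epingle \cite{CL3} proved that a.s.\ $R(X_t)>0$ for all $t>0$.
Their theorem has been extended to polyhedral domains in \cite{Le}, and to root
systems with variable coefficients in \cite{AHM} and \cite{Ma}. These
statements are qualitative. Allez and Guionnet (\cite{AG}, Lemma 3.2) show that
a near collision is unlikely for fixed $N$ and bounded time, without a sharp
rate. Precise results exist for one random configuration: see \cite{BB},
\cite{FW}, \cite{SG} for the smallest gap and \cite{AN} for correlations at
merging points. They do not cover the exceptional times at which the moving
particles are closest.

We keep the model \eqref{line} and sharpen the conclusion of \cite{CL3}.
Theorem \ref{bound} states that for every initial value and all
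$s,\varepsilon>0$,
\[
\P\Big(\inf_{t\ge s}R(X_t)\le\varepsilon\Big)
\le C(\lambda,r)\,N^2\big(\varepsilon\sqrt{N/s}\,\big)^{d-2}.
\]
Theorem \ref{limit} gives the limit law of
$N^{1/2+2/(d-2)}\inf_{t\ge s}R(X_t)$ for deterministic initial values such that
the empirical measure of $X_0/\sqrt N$ converges. For instance, the closest
approach to a triple collision is then of order $N^{-1/2-1/(3\lambda)}$.
Theorem \ref{circle} gives the limit law on the circle, over a compact interval
of positive times and from arbitrary initial values. Every $\lambda>0$ is
allowed, including $\lambda<1/2$, where pairs of particles do collide.

Several ingredients are borrowed. The link between $R^I$ and a Bessel process
of dimension $d$ is from \cite{CL3}. Monotonicity of the gaps was used by Tsai
\cite{Ts}. Feng and Wei \cite{FW} bound the probability of a cluster by a Morris
integral, as in the first step of Lemma \ref{static}. Deducing local
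equilibrium from the cancellation of discrepancies in a coupling is a method
for attractive lattice systems \cite{Re}. For matrix models, much finer forms
of local equilibrium are known \cite{LY}.

We write $\beta=2\lambda$. Constants $c,C$ depend only on $\lambda$, $r$ and,
when a time interval $[s,T]$ has been fixed, on its endpoints. Constants $C_a$
may also depend on $a$.

\section{Comparing gaps}

Our reference is the system on a circle of length $L$,
\begin{equation}\label{circ}
dY^i_t=dB^i_t+\lambda\sum_{j\ne i}\frac\pi L\cot\frac{\pi(Y^i_t-Y^j_t)}L\,dt,
\qquad Y^1_t\le\dots\le Y^N_t\le Y^1_t+L .
\end{equation}
It has the same properties of existence, uniqueness and integrability
\cite{CL2}. We extend the labels to $\Z$ by $Y^{i+N}=Y^i+L$. The circular
$\beta$-ensemble, with density proportional to
$\prod_{i<j}|\sin(\pi(y_j-y_i)/L)|^\beta$, is invariant for every $\lambda>0$.
(Each symmetric trigonometric polynomial lies in a finite-dimensional space
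stable under the generator, and its image under the generator has mean zero.)
We say that $Y$ is \emph{at equilibrium} if it starts from this ensemble,
labelled from a uniformly chosen particle. We denote by $\xi$ such a
configuration with $L=N$. The law of its gaps is invariant under shifts of the
labels, so each gap has mean $1$.

Let $b_i(g)$, $1\le i<N$, be the drift of the gap $g_i=X^{i+1}-X^i$ in
\eqref{line}. On $(-L,L)$ the function $\frac\pi L\cot\frac{\pi x}L-\frac1x$ is
odd, with derivative $-\sum_{m\ne0}(x-mL)^{-2}\le-\pi^2/(3L^2)$. Hence the
gaps $g'_i=Y^{i+1}-Y^i$, $1\le i<N$, satisfy
\begin{equation}\label{extra}
\text{drift of }g'_i\ \le\ b_i(g')-\frac{\lambda N\pi^2}{3L^2}\,g'_i .
\end{equation}

\begin{Lem}\label{compare}
Let $g$ be the gaps of a solution of \eqref{line}. Let $g'$ be a continuous
process in $\R_+^{N-1}$, with positive coordinates at almost every time, such
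that $g'_i$ has the same martingale part as $g_i$ and a drift at most
$b_i(g')$. Put $w=g'-g$. For $n\ge1$ and $1\le q\le N-2n$ put
\[
P_q=\frac1n\sum_{i=q}^{q+n-1}w_i^+,\qquad
Q_q=\frac1n\sum_{i=q}^{q+n-1}w_i^-,\qquad
\Lambda_q=\frac1n\max\Big(\sum_{i=q}^{q+2n-1}g_i,\sum_{i=q}^{q+2n-1}g'_i\Big).
\]
Then
\[
\sum_iw_i^+(t)+\frac\lambda n\int_0^t\sum_q\frac{P_qQ_q}{\Lambda_q^3}\,dt'
\ \le\ \sum_iw_i^+(0).
\]
\end{Lem}

\begin{proof}
i) Let $x,x'$ be configurations with positive gaps $g,g'$, and let
$c_{jk}=\lambda/[(x_j-x_k)(x'_j-x'_k)]$. The drift of particle $j$ in
\eqref{line} at $x'$, minus its drift at $x$, equals $\sum_me_{jm}w_m$, where
\[
e_{jm}=\sum_{k>m}c_{jk}\quad(j\le m),\qquad
e_{jm}=-\sum_{k\le m}c_{jk}\quad(j>m).
\]
So $b_i(g')-b_i(g)=\sum_ma_{im}w_m$ with $a_{im}=e_{i+1,m}-e_{im}$. We have
\[
a_{im}=\sum_{k>m}(c_{i+1,k}-c_{ik})\ge0\quad(i<m),\qquad
a_{im}=\sum_{k\le m}(c_{ik}-c_{i+1,k})\ge0\quad(i>m),
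\]
and $\sum_ia_{im}=e_{Nm}-e_{1m}\le0$. Let $\mathcal P=\{i:w_i>0\}$. For
$m\in\mathcal P$ we use
$\sum_{i\in\mathcal P}a_{im}\le-\sum_{i\notin\mathcal P}a_{im}$. Since $w$ is
absolutely continuous, we get at almost every time
\[
\frac d{dt}\sum_iw_i^+\le\sum_mw_m\sum_{i\in\mathcal P}a_{im}
\le-\sum_{i<m,\ w_iw_m<0}a_{im}|w_m| .
\]

ii) Let $q\le i<m<q+n\le k<q+2n$, $y=x_k-x_{i+1}$ and $y'=x'_k-x'_{i+1}$. Then
\[
c_{i+1,k}-c_{ik}\ge\lambda\,\frac{g_iy'+g'_iy}{yy'(y+g_i)(y'+g'_i)}
\ge\frac{\lambda(g_i+g'_i)}{(n\Lambda_q)^3}
\ge\frac{\lambda|w_i|}{(n\Lambda_q)^3}.
\]
There are $n$ such $k$. The pairs $i<m$ lying in $[q,q+n)$ therefore contribute
at least $\lambda P_qQ_q\Lambda_q^{-3}$ to the last sum in i). Each pair lies in
at most $n$ of these windows.
\end{proof}

\begin{Lem}\label{dominate}
Let $\kappa=\pi\sqrt{2\lambda/3}$. For every solution of \eqref{line} and every
$t>0$, one can couple $X_t$ and $\xi$ so that
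$X^{i+1}_t-X^i_t\ge\kappa\sqrt{t/N}\,(\xi_{i+1}-\xi_i)$ for $1\le i<N$.
\end{Lem}

\begin{proof}
Take $t_0>0$, $\ell(t)=\kappa\sqrt{(t+t_0)/N}$ and
$\sigma(t)=\int_0^t\ell^{-2}$. Let $Y$ be at equilibrium with $L=N$, and choose
its driving noise so that $\ell(t)Y_{\sigma(t)}$ has martingale part $B$. Let
$g'$ be the gaps of $\ell(t)Y_{\sigma(t)}$. As $b_i$ is homogeneous of degree
$-1$, \eqref{extra} bounds the drift of $g'_i$ by
\[
b_i(g')+\Big(\frac{\ell'}\ell-\frac{\lambda\pi^2}{3N\ell^2}\Big)g'_i=b_i(g').
\]
Lemma \ref{compare} gives $\sum_i(g'_i-g_i)^+(t)\le N\ell(0)$. Let $t_0\to0$ and
take a weak limit point of the laws of $(g(t),g'(t))$.
\end{proof}

\section{Small clusters at a fixed time}

Let $x$ be a configuration and $I=\{q,\dots,q+r-1\}$. For $l\notin I$, let
$\delta_l$ be the distance from $x_l$ to the interval $[x_q,x_{q+r-1}]$, whose
length is at most $\sqrt2R^I(x)$. We measure the influence of the other
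particles by
\[
U^I(x)=\sum_{l\notin I}\min(\delta_l^{-1},\delta_l^{-2}).
\]
On the circle, $l$ runs over $\Z\setminus I$. Observe that $R^I$ increases with
the gaps, while $U^I$ decreases. The constant in our limit laws is
\begin{equation}\label{K}
K=\frac{\sqrt r\,(2\pi)^{(r-1)/2}(2\pi\lambda)^{\lambda r(r-1)}}
{r!\,2^{d/2}\,\Gamma(1+d/2)}
\prod_{j=0}^{r-1}\frac{\Gamma(1+\lambda j)\,\Gamma(1+\lambda j+\lambda)}
{\Gamma(1+\lambda j+\lambda r)} .
\end{equation}

\begin{Lem}\label{static}
For $N\ge r$ and $\rho\le1$,
\[
\E\big[1+U^I(\xi);\,R^I(\xi)\le\rho\big]\le C\rho^d .
\]
Moreover $\rho^{-d}\,\P(R^I(\xi)\le\rho)$ has a limit $K_N$ as $\rho\to0$, and
$K_N\to K$ as $N\to\infty$.
\end{Lem}

\begin{proof}
i) Put $e(x)=\exp(2\pi\mathrm ix/N)$. For $m\le N$ and $n=N-m$, let
$y=(y_l)$ be under $\E_n$ a circular $\beta$-ensemble of $n$ points of
$\R/N\Z$. Let $\Psi(z)=\prod_l(z-e(y_l))$ and $M=\E_n|\Psi(1)|^{\beta m}$.
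Consider a function $f(x,y)\ge0$ of $m$ selected particles $x$ of $\xi$ and of
the remaining ones $y$. Its sum over all ordered selections has expectation
\begin{equation}\label{campbell}
c_{N,m}\int\prod_{j<k}\Big|\frac N{2\pi}\big(e(x_j)-e(x_k)\big)\Big|^\beta\,
\frac1M\,\E_n\Big[f(x,y)\prod_{j=1}^m|\Psi(e(x_j))|^\beta\Big]\,dx .
\end{equation}
Here, by the integrals of Dyson and Morris (\cite{Fo}, Chapter 4),
\begin{gather*}
c_{N,m}=\frac{N!}{n!\,N^m}\,
\frac{\Gamma(1+\lambda)^m\,\Gamma(1+\lambda n)}{\Gamma(1+\lambda N)}
\Big(\frac{2\pi}N\Big)^{\lambda m(m-1)}M,\\
M=\prod_{j=0}^{m-1}\frac{\Gamma(1+\lambda j)\,\Gamma(1+\lambda(N+j))}
{\Gamma(1+\lambda(m+j))\,\Gamma(1+\lambda(n+j))}.
\end{gather*}
Stirling's formula gives
\[
\lim_{N\to\infty}c_{N,m}=\Gamma(1+\lambda)^m(2\pi\lambda)^{\lambda m(m-1)}
\prod_{j=0}^{m-1}\frac{\Gamma(1+\lambda j)}{\Gamma(1+\lambda(m+j))}.
\]
By H\"older's inequality and rotation invariance,
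$\E_n\prod_j|\Psi(e(x_j))|^\beta\le M$. So, for $m=r$ and $m=r+1$, the
$m$-point correlation function is at most $C\prod_{j<k}|x_j-x_k|^\beta$.

ii) By invariance under rotations and shifts of labels, an expectation on the
event $\{R^I(\xi)\le\rho\}$ is computed from \eqref{campbell} as follows. Take
$m=r$, include in $f$ the indicator that no $y_l$ lies in $[x_1,x_r]$, and
integrate over
\[
\Omega_\rho=\{x_1<\dots<x_r,\ 0\le\bar x\le1,\ R(x)\le\rho\}.
\]
Homogeneity and Mehta's integral \cite{Fo} give
\[
\int_{\Omega_\rho}\prod_{j<k}|x_j-x_k|^\beta dx=A\rho^d,\qquad
A=\frac{\sqrt r\,(2\pi)^{(r-1)/2}}{r!\,2^{d/2}\,\Gamma(1+d/2)}
\prod_{j=1}^r\frac{\Gamma(1+\lambda j)}{\Gamma(1+\lambda)} .
\]
Thus $\P(R^I(\xi)\le\rho)\le C\rho^d$. Dominated convergence gives the limit
$K_N=c_{N,r}A$, which tends to $K$.

iii) We turn to $U^I$. The translates of the block itself are at distance at
least $N-\sqrt2>1$ and contribute at most $C$. By the bound on the
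$(r+1)$-point correlation function, the terms with $\delta_l<1$ contribute at
most $CA\rho^d\int_0^1\delta^{\beta-1}d\delta$ to the expectation. The sum of
the remaining terms is at most $CW$, where
\[
W=\sum_{l=1}^n\min\big(1,\operatorname{dist}(x_1,y_l)^{-2}\big)
\]
and the distance is taken in $\R/N\Z$. Let $\theta=\exp(-1/N)$. Since
$(1-\theta)^2/\theta\ge N^{-2}$,
\begin{align*}
|\theta e(x_1)-e(y_l)|^2&=(1-\theta)^2+\theta|e(x_1)-e(y_l)|^2\\
&\ge\theta\,|e(x_1)-e(y_l)|^2
\Big(1+\frac1{4\pi^2\operatorname{dist}(x_1,y_l)^2}\Big).
\end{align*}
The product over $l$ of the last factors is at least $\exp(cW)$, and
$\theta^n\ge\exp(-1)$. Therefore
$W|\Psi(e(x_1))|^\beta\le C|\Psi(\theta e(x_1))|^\beta$. As $|\Psi|^{\beta r}$
is subharmonic, rotation invariance gives
$\E_n|\Psi(\theta e(x_1))|^{\beta r}\le M$. H\"older's inequality now yields
$\E_n[W\prod_j|\Psi(e(x_j))|^\beta]\le CM$, and we conclude as in ii).
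\end{proof}

We shall work with $Z_\sigma=\sqrt N\,X_{\sigma/N}$, which is again a solution
of \eqref{line}. Fix $s>0$. For $\sigma\ge Ns$, Lemma \ref{dominate} says that
the gaps of $Z_\sigma$ dominate those of $\kappa\sqrt s\,\xi$. Put
$\rho_0=\min(1/2,\kappa\sqrt s)$. Lemma \ref{static} gives, whatever the initial
value,
\begin{equation}\label{onetime}
\E\big[1+U^I(Z_\sigma);\,R^I(Z_\sigma)\le\rho\big]\le C\rho^d
\qquad(\sigma\ge Ns,\ \rho\le\rho_0).
\end{equation}

\section{A truncated scale function}

Let $\cL$ be the generator of \eqref{line} or \eqref{circ}, at a configuration
$x$ with distinct particles. On the circle we expand the cotangent in partial
fractions, which gives the drift of \eqref{line} with indices in $\Z$. In both
cases $|\nabla R^I|=1$ and
\begin{equation}\label{bessel}
\cL R^I=\frac{d-1}{2R^I}-D^I,\qquad
D^I=-\frac\lambda{R^I}\sum_{l\notin I}\sum_{j\in I}\frac{x_j-\bar x_I}{x_j-x_l}.
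\end{equation}
On the interval spanned by the block, $y\mapsto1/(y-x_l)$ is decreasing and its
oscillation is at most $\min(\delta_l^{-1},\sqrt2R^I\delta_l^{-2})$. Since the
$x_j-\bar x_I$ add up to zero, it follows that
\begin{equation}\label{D}
D^I\ge0,\qquad\text{and}\qquad D^I\le CU^I\quad\text{when }R^I\le1 .
\end{equation}

Fix a smooth nonincreasing function $\chi$, equal to $1$ on $[0,1/2]$ and to
$0$ on $[1,\infty)$. For $0<4\varepsilon\le a\le1$ we define
\begin{gather*}
F(\rho)=\int_\rho^\infty y^{1-d}\big[\chi(y/a)-\chi(y/\varepsilon)\big]\,dy,\\
h(\rho)=-\tfrac12\chi'(\rho)\rho^{1-d},\qquad h_a(\rho)=a^{-d}h(\rho/a).
\end{gather*}
The function $F$ is nonincreasing, constant near $0$ and zero beyond $a$, so
$F(R^I)$ is a smooth function of $x$. We have
$F(\varepsilon)\ge c\,\varepsilon^{2-d}$, and
$F(\varepsilon)\sim\varepsilon^{2-d}/(d-2)$ as $\varepsilon\to0$. The function
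$h$ is nonnegative and supported in $[1/2,1]$. From \eqref{bessel},
\begin{equation}\label{LF}
\cL F(R^I)=h_a(R^I)-h_\varepsilon(R^I)+J^I,\qquad J^I=|F'(R^I)|\,D^I\ge0 .
\end{equation}
Now $|F'(\rho)|\le\rho^{1-d}$, and $F'$ vanishes outside $[\varepsilon/2,a]$.
We split according to the dyadic size of $R^I$ and use \eqref{D} and
\eqref{onetime}. For $a\le\rho_0$ and $\sigma\ge Ns$ we obtain, at $Z_\sigma$,
\begin{equation}\label{moments}
\begin{gathered}
\E F(R^I)\le C,\qquad\E h_a(R^I)\le C,\qquad\E J^I\le Ca,\\
\E\big[F'(R^I)^2U^I\big]\le C\varepsilon^{2-d}.
\end{gathered}
\end{equation}
By Lemma \ref{static} the same bounds hold at $\xi$ for $a\le1$.

\begin{Lem}\label{equil}
Let $a\le1$. Then $|\E h_a(R^I(\xi))-dK_N/2|\le Ca$. The sum of the
$h_a(R^I(\xi))$ over any family of blocks contained in $\{1,\dots,N\}$ has
variance at most $C_aN$. Finally $\Var(\xi_j-\xi_i)\le CN$ for $1\le i<j\le N$.
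\end{Lem}

\begin{proof}
It\^o's formula at equilibrium and \eqref{LF} give
$\E h_\varepsilon(R^I)-\E h_a(R^I)=\E J^I\in[0,Ca]$. By Lemma \ref{static}, as
$\varepsilon\to0$,
\[
\E h_\varepsilon(R^I)=-\int h'(y)\,\varepsilon^{-d}\,\P(R^I\le\varepsilon y)\,dy
\longrightarrow-K_N\int h'(y)y^d\,dy=\frac{dK_N}2 .
\]

Once centred, $(\xi_1,\dots,\xi_N)$ has a density $\exp(-\mathcal H)$ on an open
convex subset of the hyperplane $\sum x_i=0$. For $v$ in this hyperplane,
\[
\mathcal H''(v,v)=\beta\sum_{i<j}
\frac{(\pi/N)^2(v_j-v_i)^2}{\sin^2(\pi(x_j-x_i)/N)}
\ge\beta\max\Big(\sum_{i<N}\frac{(v_{i+1}-v_i)^2}{g_i^2},\ \frac{\pi^2}N|v|^2\Big),
\]
where $g_i=x_{i+1}-x_i$. The Brascamp--Lieb inequality \cite{BL}, \cite{BoL}
states that $\Var f\le\E\langle(\mathcal H'')^{-1}\nabla f,\nabla f\rangle$. The
second lower bound gives the claim on $\xi_j-\xi_i$. The first one gives
$\Var f\le\beta^{-1}\sum_i\E(g_i\,\partial f/\partial g_i)^2$ for a function $f$
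of the gaps. For our sum each term is at most $C_a$, because a gap belongs to
fewer than $r$ blocks, and $h_a(R^I)$ vanishes if a gap of $I$ exceeds
$\sqrt2a$.
\end{proof}

\section{Near collisions are rare}

Letting $\varepsilon\to0$ and then $s\to0$ in the next statement gives back the
theorem of \cite{CL3}.

\begin{Th}\label{bound}
For $\lambda>0$ and $r\ge3$ there is a constant $C(\lambda,r)$ such that, for
every $N\ge r$, every initial value and all $s,\varepsilon>0$,
\[
\E\Big[\min\Big(1,\frac\varepsilon{R(X_s)}\Big)^{d-2}\Big]
\le\P\Big(\inf_{t\ge s}R(X_t)\le\varepsilon\Big)
\le C(\lambda,r)\,N^2\big(\varepsilon\sqrt{N/s}\,\big)^{d-2}.
\]
\end{Th}

\begin{proof}
i) Let $Z$ be any solution of \eqref{line}. We use \eqref{moments} for
$\sigma\ge N$, with $a=\min(1/2,\kappa)$ and $\varepsilon\le a/4$. Apply It\^o's
formula to $F(R^I(Z))$ from time $N$ until $R^I\le\varepsilon$ or until time
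$2N$, whichever comes first. The martingale has a bounded integrand, so
\eqref{LF} gives
\begin{align*}
F(\varepsilon)\,\P\Big(\inf_{N\le\sigma\le2N}R^I(Z_\sigma)\le\varepsilon\Big)
&\le\E F(R^I(Z_N))+\int_N^{2N}\E\big[h_a(R^I)+J^I\big]\,d\sigma\\
&\le CN .
\end{align*}
Summing over the blocks,
\[
\P\Big(\inf_{N\le\sigma\le2N}R(Z_\sigma)\le\varepsilon\Big)
\le CN^2\varepsilon^{d-2}.
\]
With a larger $C$ this also holds for $\varepsilon>a/4$.

ii) Take $Z_\sigma=\sqrt{N/s}\,X_{s\sigma/N}$. This gives the upper bound for
the infimum over $[s,2s]$. Replace $s$ with $2^js$ and sum over $j\ge0$. The
series converges because $d>2$.

iii) Let $I$ realize the minimum $R(X_s)$. By ii), $R^I$ stays positive after
time $s$. By \eqref{bessel} and \eqref{D}, it stays below the Bessel process of
dimension $d$ with the same martingale part and the same value at time $s$.
Indeed their difference is nonincreasing whenever it is positive. The hitting
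probability recalled in the introduction gives the lower bound.
\end{proof}

The power of $\varepsilon$ is thus exact for every $N$ and every initial value.
We also obtain the almost sure rate of escape from multiple collisions.

\begin{Cor}
Fix $N\ge r$ and any initial value, and let $\psi>0$ decrease to $0$. The
probability that $R(X_t)\le\sqrt t\,\psi(t)$ for arbitrarily large $t$ is $0$ if
$\int^\infty\psi(t)^{d-2}\,dt/t<\infty$, and $1$ otherwise.
\end{Cor}

\begin{proof}
By Theorem \ref{bound}, the inequality occurs during $[2^j,2^{j+1}]$ with
probability $O(\psi(2^j)^{d-2})$. The Borel--Cantelli lemma settles the
convergent case. In the divergent case, the Dvoretzky--Erd\H os test \cite{SW}
says that a Bessel process of dimension $d$ started from $0$ is a.s.\ below
$\sqrt t\,\psi(t)$ at arbitrarily large times. By the Markov property and
monotonicity in the starting point, this remains true from any position at time
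$1$. We conclude with the comparison in iii) above.
\end{proof}

\section{Local equilibrium}

In this section and the next, the initial values are deterministic and
\begin{equation}\label{init}
\frac1N\sum_{i=1}^N\delta_{X^i_0/\sqrt N}\longrightarrow\mu
\quad\text{weakly as }N\to\infty,
\end{equation}
where $\mu$ is any probability measure on $\R$. Let $\mu_t$ be the free
convolution of $\mu$ with the semicircle law of variance $\lambda t$. For $t>0$
it has a continuous density $p_t\le1/(\pi\sqrt{\lambda t})$, see \cite{Bi}.

For each $t$, the empirical measure of $X_t/\sqrt N=Z_{Nt}/N$ tends to $\mu_t$
in probability. For $\lambda=1$ this is Pastur's theorem \cite{Pa}, since $X$
is then the spectrum of a Hermitian Brownian motion (\cite{AGZ}, Section 4.3).
In general, let $\tilde X$ solve \eqref{line} with $\sqrt\lambda B$ in place of
$B$ and with $\tilde X_0=X_0$. Then $\tilde X/\sqrt\lambda$ is a system with
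$\lambda=1$. As the drift is the gradient of a concave function, It\^o's
formula gives $\E|X_t-\tilde X_t|^2\le(1-\sqrt\lambda)^2Nt$, and the claim
follows.

We put
\[
\Theta(t)=\frac{dK}2\int_\R p_t(x)^{d+1}\,dx\ \le\ Ct^{-d/2}.
\]

\begin{Prop}\label{local}
Assume \eqref{init}, and let $0<s<T<\infty$ and $a\le\rho_0$. Then
\[
\limsup_{N\to\infty}\int_s^T
\E\Big|\frac1N\sum_Ih_a(R^I(Z_{Nt}))-\Theta(t)\Big|\,dt\le Ca .
\]
\end{Prop}

\begin{proof}
i) Choose $(t,\alpha)$ uniformly in $[s,T]\times(0,1)$, independently of
everything else. Let $\gamma_t$ be the quantile function of $\mu_t$ and
$V=1/p_t(\gamma_t(\alpha))$. Almost surely $V$ is finite, and then $\gamma_t$ is
$C^1$ near $\alpha$ with $\gamma_t'(\alpha)=V$. Moreover
\[
V\ge v_0:=\pi\sqrt{\lambda s}\ge\rho_0,\qquad
\frac{dK}2\,\E[V^{-d}\mid t]=\Theta(t).
\]
For small $\delta>0$, let $n=\lfloor\delta N\rfloor$, $q=\lceil\alpha N\rceil$
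and
\[
H(x)=\frac1n\sum_{I\subset\{q,\dots,q+n\}}h_a(R^I(x)).
\]
On the event $q>N-2n$, of probability at most $2\delta$, we set
$H=P_q=Q_q=0$ and $\Lambda_q=1$. We write $\approx$ between two variables whose
difference tends to $0$ in probability when $N\to\infty$ and then $\delta\to0$.

ii) Fix $v\ge v_0$. Let $Y$ be at equilibrium on the circle of length $vN$,
driven by the same Brownian motion as $Z$. By \eqref{extra}, Lemma
\ref{compare} applies to the gaps $g$ of $Z$ and $g'$ of $Y$, and
$\sum_iw_i^+(0)\le vN$. Evaluating all processes at time $Nt$, we get
\begin{equation}\label{ordered}
\E\big[P_qQ_q\Lambda_q^{-3}\big]\le\frac{\delta v}{\lambda(T-s)} .
\end{equation}
Convergence of empirical measures implies convergence of quantiles at the
continuity points of $\gamma_t$. So the mean of the gaps of $Z_{Nt}$ over
$[q,q+n)$, or over $[q,q+2n)$, is $\approx V$. For $Y_{Nt}$ these means are
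$\approx v$, by Lemma \ref{equil}. Thus
\[
P_q-Q_q\approx v-V,\qquad\Lambda_q\approx2\max(v,V).
\]
Then \eqref{ordered} gives $P_qQ_q\approx0$, whence $\min(P_q,Q_q)\approx0$ and
\[
\frac1n\sum_{i=q}^{q+n-1}|g_i-g'_i|=P_q+Q_q\approx|v-V| .
\]

iii) Since $h_a(R^I)$ is a Lipschitz function of the gaps of $I$,
\[
|H(Z_{Nt})-H(Y_{Nt})|\le C_a(P_q+Q_q).
\]
The gaps of $Y_{Nt}$ are distributed as those of $v\xi$, and
$h_a(v\rho)=v^{-d}h_{a/v}(\rho)$. By Lemma \ref{equil}, $H(Y_{Nt})$ is within
$Ca$ of $dKv^{-d}/2$, up to an error $\approx0$. Hence
\[
\Big|H(Z_{Nt})-\frac{dK}2V^{-d}\Big|\le Ca+C_a|v-V|+\eta_v,
\qquad\eta_v\approx0,
\]
with constants independent of $v\ge v_0$. The left side is bounded and does not
involve $v$. For any $\zeta>0$ there is a finite subset of $[v_0,\infty)$ which
contains a point within $\zeta$ of $V$ with probability at least $1-\zeta$.
Applying the inequality to each of its points and letting $\zeta\to0$, we find
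\[
\limsup_{\delta\to0}\,\limsup_{N\to\infty}\,
\E\Big|H(Z_{Nt})-\frac{dK}2V^{-d}\Big|\le Ca .
\]
It remains to average over $\alpha$ inside the absolute value. All blocks but
at most $3n$ lie in exactly $n-r+2$ of the windows. So the average of $H(x)$
differs from $N^{-1}\sum_Ih_a(R^I(x))$ by at most $C_a(\delta+1/n)$.
\end{proof}

\section{The law of the closest approach}

Near collisions turn out to occur at a deterministic rate. The next theorem
also shows that the power of $N$ in Theorem \ref{bound} cannot be lowered.

\begin{Th}\label{limit}
Let $\lambda>0$ and $r\ge3$, and let the deterministic initial values satisfy
\eqref{init}. For $0<s<T\le\infty$ and $u>0$,
\begin{multline*}
\lim_{N\to\infty}
\P\Big(\inf_{s\le t<T}R(X_t)>u\,N^{-\frac12-\frac2{d-2}}\Big)\\
=\exp\Big(-\frac{d(d-2)}2\,K\,u^{d-2}\int_s^T\!\!\int_\R p_t(x)^{d+1}\,dx\,dt\Big),
\end{multline*}
where $K$ is given by \eqref{K}.
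\end{Th}

\begin{proof}
i) By Theorem \ref{bound}, the level in question is reached after time $T$ with
probability at most $C(\lambda,r)(u/\sqrt T)^{d-2}$, for all $N$. We may
therefore assume $T<\infty$. Put
\[
\varepsilon=uN^{-2/(d-2)},\qquad
\tau=\inf\{\sigma\ge Ns:R(Z_\sigma)\le\varepsilon\},\qquad
G_N(t)=\P(\tau>Nt).
\]
We want the limit of $G_N(T)$. Fix $a\le\rho_0$. For large $N$ the function $F$
is defined, and
\begin{equation}\label{rate}
N^2/F(\varepsilon)\longrightarrow(d-2)u^{d-2}.
\end{equation}
Let
\[
\varphi_I=\frac{F(R^I)}{F(\varepsilon)},\qquad
\Phi=\sum_I\varphi_I,\qquad\Pi=\prod_I(1-\varphi_I).
\]
By \eqref{moments}, $\E\Phi(Z_\sigma)\le CN/F(\varepsilon)\to0$ uniformly in
$\sigma\ge Ns$. In particular $\P(\tau=Ns)\le\P(\Phi(Z_{Ns})\ge1)\to0$. On
$\{R>\varepsilon\}$ we have $0\le\varphi_I\le1$ and $0\le1-\Pi\le\Phi$. If
$Ns<\tau<\infty$, then $\Pi(Z_\tau)=0$. It\^o's formula for $\Pi(Z)$ stopped at
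$\tau$, on the event $\{\tau>Ns\}$, gives uniformly in $t\in[s,T]$
\begin{equation}\label{survival}
G_N(t)=1+N\int_s^t\E\big[\cL\Pi(Z_{Nt'});\,\tau>Nt'\big]\,dt'+o(1).
\end{equation}

ii) On $\{R>\varepsilon\}$ the terms $h_\varepsilon(R^I)$ vanish, so by
\eqref{LF}
\begin{align*}
\cL\Pi={}&-\sum_I\frac{h_a(R^I)+J^I}{F(\varepsilon)}\prod_{I'\ne I}(1-\varphi_{I'})\\
&+\frac12\sum_{I\ne I'}\nabla\varphi_I\cdot\nabla\varphi_{I'}
\prod_{I''\ne I,I'}(1-\varphi_{I''}).
\end{align*}
A scalar product in the second sum vanishes unless $I$ and $I'$ overlap and
$R^I,R^{I'}\le a$. In that case each of the two blocks has an outside particle
within distance $\sqrt2a<1$, so that $U^I,U^{I'}\ge1/(\sqrt2a)$. This implies
\[
|\nabla\varphi_I\cdot\nabla\varphi_{I'}|
\le a\big(|\nabla\varphi_I|^2U^I+|\nabla\varphi_{I'}|^2U^{I'}\big).
\]
A block overlaps fewer than $2r$ others. Hence, on $\{R>\varepsilon\}$,
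\[
\Big|F(\varepsilon)\,\cL\Pi+\sum_Ih_a(R^I)\Big|
\le\sum_IJ^I+C_aN\Phi+\frac{Ca}{F(\varepsilon)}\sum_IF'(R^I)^2U^I .
\]
By \eqref{moments}, the right side at $Z_\sigma$ has expectation at most
$N(Ca+o(1))$, uniformly in $\sigma\ge Ns$.

iii) Insert this in \eqref{survival}, and use \eqref{rate} and Proposition
\ref{local}. We get
\[
\limsup_{N\to\infty}\ \sup_{s\le t\le T}
\Big|G_N(t)-1+(d-2)u^{d-2}\int_s^t\Theta(t')G_N(t')\,dt'\Big|\le Cu^{d-2}a .
\]
The left side does not depend on $a$, so it is zero. Since $\Theta$ is bounded
on $[s,T]$, Gronwall's lemma gives
$G_N(T)\to\exp\big(-(d-2)u^{d-2}\int_s^T\Theta\big)$.
\end{proof}

\section{The closest approach on the circle}

On the circle there are $N$ blocks $\{q,\dots,q+r-1\}$, $1\le q\le N$, and $R$
denotes the minimum over all of them. Here the initial value leaves no trace in
the limit.

\begin{Th}\label{circle}
Let $\lambda>0$ and $r\ge3$. For each $N$ let $Y$ solve \eqref{circ} with
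$L=2\pi$ and an arbitrary initial value. For $0<s<T<\infty$ and $u>0$,
\[
\lim_{N\to\infty}\P\Big(\inf_{s\le t\le T}R(Y_t)>u\,N^{-1-\frac3{d-2}}\Big)
=\exp\Big(-\frac{d(d-2)K}{2(2\pi)^d}\,(T-s)\,u^{d-2}\Big).
\]
\end{Th}

\begin{proof}
i) Suppose first that $Y$ is at equilibrium. Let $\nu=N/2\pi$ and
$Z_\sigma=\nu Y_{\sigma/\nu^2}$. This process is at equilibrium on the circle of
length $N$, and the level becomes $\varepsilon=(u/2\pi)N^{-3/(d-2)}$. The
formulas \eqref{LF} and \eqref{moments} hold for $Z$. By Lemma \ref{equil},
\[
\limsup_{N\to\infty}\E\Big|\frac1N\sum_Ih_a(R^I(\xi))-\frac{dK}2\Big|\le Ca,
\]
since the $r-1$ blocks not contained in $\{1,\dots,N\}$ contribute at most
$C_a/N$. This replaces Proposition \ref{local}, with $\Theta=dK/2$. The proof
of Theorem \ref{limit} now applies with the time $Nt$ replaced by $\nu^2t$, and
with overlaps understood modulo $N$. The factor $N$ in \eqref{survival} becomes
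$\nu^2$, and \eqref{rate} becomes
\[
N\nu^2/F(\varepsilon)\longrightarrow(d-2)(2\pi)^{-d}u^{d-2}.
\]
We still have $N/F(\varepsilon)\to0$, and the stated limit follows.

ii) In general, let $Y'$ be at equilibrium and driven by the same Brownian
motion. Let $v$ be the projection of $Y-Y'$ on the hyperplane $\sum x_i=0$, so
that $|v_0|\le2\pi\sqrt N$. The derivative of $\cot(x/2)$ is at most $-1/2$ on
$(0,2\pi)$. Therefore
\[
\frac d{dt}|v|^2\le-\frac\lambda2\sum_{i<j}(v^i-v^j)^2=-\frac{\lambda N}2|v|^2 .
\]
For $t\ge s$ this gives
$|R(Y_t)-R(Y'_t)|\le|v_t|\le2\pi\sqrt N\exp(-\lambda Ns/4)$, which is negligible
compared with $N^{-1-3/(d-2)}$. As the limit in i) is continuous in $u$, it
holds for $Y$ as well.
\end{proof}

\end{document}
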